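# Private Recoverability of Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much key does it take to make $T$ qubits differentially private in a way that the key holder can undo? For classical samples, Girgis, Data, Chaudhuri, Fragouli and Diggavi showed that the minimum key entropy is $T$ times that of one sample. We determine the key rate for qubits at every privacy level $\epsilon>0$. It is exactly one bit per qubit for all $\epsilon\le\epsilon^*\approx2.553$. Above $\epsilon^*$, it equals the classical key entropy of a four-letter alphabet. The threshold $\epsilon^*$ is the point where the hashing bound of the depolarizing channel vanishes. As a consequence, the classical $T$-fold law fails for qubits in both directions. Our converse allows outputs of any dimension and free local randomness, and shows that the recovery fidelity tends to zero when the key length is below the optimal rate.

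## 1 Introduction

Girgis et al. [1] introduced *private recoverability*, a version of Shannon's cipher system in which differential privacy (DP) replaces perfect secrecy. Alice randomizes $T$ samples with a key and publishes the result. Bob knows the key and must recover the samples. For Eve, who has no key, the published output must be $\epsilon$-DP with respect to each sample. For an alphabet of size $k$, they found the least key entropy $h_k(\epsilon)$ for one sample, and proved that $T$ samples need exactly $Th_k(\epsilon)$. In this sense, keys cannot be reused.

We ask what becomes of this law when the samples are quantum systems, possibly entangled with one another. For qubits, the key rate is
$$\min\{\text{1 bit},\ h_4(\epsilon)\}\qquad\text{for every }\epsilon>0.$$
Together with the known case $\epsilon=0$, this gives three regimes.

(i) At $\epsilon=0$, the rate is two bits per qubit [2].

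(ii) For $0<\epsilon\le\epsilon^*$, it is one bit per qubit. Relaxing privacy within this range does not lower the rate.

(iii) For $\epsilon\ge\epsilon^*$, it is optimal to apply an independent Pauli error to each qubit, chosen by four-letter randomized response.

### 1.1 Motivation

A quantum database cannot be kept in one private copy and one public copy. Reversible privatization lets its owner place the only copy with an untrusted party and restore it if it is returned untouched. The key is the classical secret that the owner must store in the meantime.

Two effects make the cost of this key hard to predict. Approximate quantum encryption saves half of the key when many qubits are encrypted together [3], which suggests that keys can be reused. On the other hand, the remaining qubits can help Eve learn about a given qubit through superdense coding, which suggests that a large database costs more per qubit. Both effects occur.

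### 1.2 Contributions

- We prove a strong converse for the key of any $\epsilon$-DP quantum mechanism (Theorem 1). This is the main technical result. The matching constructions (Theorem 2) follow readily from earlier work.
- We obtain the exact key rate of qubits for all $\epsilon>0$ (Theorem 3). It is below the cost of an isolated qubit for small $\epsilon$, and above it for large $\epsilon$ (Corollary 1).
- In every dimension $k$, we obtain the exact rate at high and at low privacy. For mechanisms that apply key-dependent Weyl operators, we obtain it at all privacy levels (Theorem 4).

### 1.3 Related work

The classical problem is solved in [1, Theorems 4 and 6]. To our knowledge, its quantum version has not been studied.

Perfect quantum encryption costs two key bits per qubit [2], and approximate encryption asymptotically costs one [3, 4]. The trade-off between key entropy and security for a single qubit is studied in [5, 6]. The lower bounds for approximate encryption in [7, 8] require the whole message to be nearly hidden. They do not apply here, because DP allows inputs that differ in many samples to be almost perfectly distinguishable.

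Quantum DP was developed in [9, 10, 11], and our neighbor relation is that of [12]. Recent work studies its interaction with entanglement [13, 14]. Among classical local mechanisms, randomized response maximizes mutual information at low privacy [15]. Optimal quantum local mechanisms at high privacy are studied in [16]. Our Lemma 1 is a noncommutative counterpart of the result of [15].

The intuition that a short key lets Eve dispense with a reference system comes from weak decoupling duality [17], although we do not use that theorem. We use Frenkel's integral formula for relative entropy [18], viewed as an $f$-divergence as in [19].

### 1.4 Paper organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates them. Section 5 proves the converse. Section 6 gives the constructions and derives the rates. The appendices prove the entropy inequality behind the converse.

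## 2 Preliminaries and Problem Formulation

**Notation:** Hilbert spaces are finite dimensional, and entropies are in nats unless stated otherwise. We write $H(\cdot|\cdot)$ for conditional von Neumann entropy, $X_+$ for the positive part of $X$, and $D(G\|S)=\operatorname{Tr}G(\ln G-\ln S)$. Throughout, $k\ge2$, $\epsilon>0$, and
$$\lambda=e^\epsilon,\qquad m=k^2,\qquad n=\lambda+m-1.$$
Let $W_1=I,W_2,\dots,W_m$ be the Weyl operators on $\mathbb C^k$, which are the Pauli operators when $k=2$. They form a group up to phases and satisfy $\sum_xW_xXW_x^\dagger=k\operatorname{Tr}(X)I$.

### 2.1 Differential Privacy

The database is $A=A_1\cdots A_T$, where each $A_i$ has dimension $k$.

**Definition 1.** States $\rho,\rho'$ on $A$ are *neighbors* if $\operatorname{Tr}_{A_i}\rho=\operatorname{Tr}_{A_i}\rho'$ for some $i$. A channel $Q$ from $A$ to a system $B$ is *$\epsilon$-DP* if $Q(\rho)\le\lambda Q(\rho')$ for all neighbors $\rho,\rho'$.

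Equivalently, the probability of every measurement outcome on $B$ changes by a factor of at most $\lambda$ between neighbors.

### 2.2 Keyed Mechanisms

A *keyed mechanism* consists of a key $U$ with a distribution $(q_u)$ on a finite set, encoding channels $\mathcal E_u:A\to B$, and decoding channels $\mathcal D_u:B\to A$. The system $B$ is arbitrary, and any randomness used inside $\mathcal E_u$ is free.

Let $\Phi$ be the standard maximally entangled state of $A$ with a copy $R=R_1\cdots R_T$. The fidelity of the key value $u$ is
$$f_u=\operatorname{Tr}[\Phi\,(\mathrm{id}\otimes\mathcal D_u\mathcal E_u)(\Phi)],$$
and the fidelity of the mechanism is $\sum_uq_uf_u$.

**Definition 2.** A keyed mechanism is $\epsilon$-DP if $Q=\sum_uq_u\mathcal E_u$ is $\epsilon$-DP. It is *$\epsilon$-DP-Rec* if, in addition, $\mathcal D_u\mathcal E_u=\mathrm{id}$ for all $u$.

In a *Weyl mechanism*, each $\mathcal E_u$ is conjugation by a tensor product of Weyl operators. These are the counterparts of the additive mechanisms $Y=X\oplus U$ of [1].

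### 2.3 Problem Formulation

Let $K_T(k,\epsilon)$ be the infimum of $H(U)$ over $\epsilon$-DP-Rec mechanisms. We seek $\lim_{T\to\infty}K_T(k,\epsilon)/T$.

By [1, Section 7.1], the least entropy of a distribution on $m$ points with $q_{\max}\le\lambda q_{\min}$ is
$$h_m(\epsilon)=\min_{s\in\{1,\dots,m\}}\Big[\ln(s\lambda+m-s)-\frac{s\lambda\epsilon}{s\lambda+m-s}\Big].$$
The term $s=1$ is the entropy of randomized response,
$$h_m^{\rm RR}(\epsilon)=\ln n-\lambda\epsilon/n,$$
which decreases strictly from $\ln m$ to $0$ as $\epsilon$ grows.

## 3 Main Results

### 3.1 Lower and Upper Bounds

Consider the condition
$$\lambda>3\quad\text{and}\quad(m-1)(m-2)\lambda(\lambda\epsilon-\lambda+1)\le(\lambda+2m-2)(\lambda^2-1-2\lambda\epsilon).\tag{1}$$
For each $k$, it holds for all sufficiently large $\epsilon$. Define
$$\underline h=\begin{cases}h_m^{\rm RR}(\epsilon)&\text{if (1) holds},\\ \ln(n/\lambda)&\text{otherwise}.\end{cases}$$

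**Theorem 1.** For $\alpha\in(0,1)$ and $\eta>0$, there is $c=c(k,\alpha,\eta)>0$ with the following property. For every $T$, every $\epsilon$-DP keyed mechanism, and every set $\mathcal K$ of key values,
$$|\mathcal K|\le c\,e^{T\min\{\ln k,\ \underline h-\eta\}}\quad\Longrightarrow\quad\sum_{u\in\mathcal K}q_uf_u\le\alpha.$$
Consequently, $\liminf_{T\to\infty}K_T(k,\epsilon)/T\ge\min\{\ln k,\underline h\}$.

**Theorem 2.** For every $k$, $\epsilon$ and $T$,
$$K_T(k,\epsilon)\le\min\{T\ln k+O_\epsilon(1),\ Th_m(\epsilon)\}.$$
Weyl mechanisms suffice to attain the rate $\min\{\ln k,h_m(\epsilon)\}$.

### 3.2 Qubits, $k=2$

Let $\epsilon^*\approx2.553$ be the solution of $h_4^{\rm RR}(\epsilon^*)=\ln2$.

**Theorem 3.** For every $\epsilon>0$,
$$\lim_{T\to\infty}\frac{K_T(2,\epsilon)}T=\min\{\ln2,h_4(\epsilon)\}=\begin{cases}\ln2&\text{if }\epsilon\le\epsilon^*,\\[2pt] \ln(e^\epsilon+3)-\dfrac{\epsilon e^\epsilon}{e^\epsilon+3}&\text{if }\epsilon\ge\epsilon^*.\end{cases}$$
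Moreover, for fixed $\epsilon<\epsilon^*$, the least number of key values needed to reach any fixed positive fidelity is $\Theta(2^T)$.

**Remark 1.** The quantity $\ln2-h_4^{\rm RR}(\epsilon)$ is the hashing bound [20] of the depolarizing channel with error probability $3/(e^\epsilon+3)$. Thus $\epsilon^*$ corresponds to the familiar error rate of $18.93\%$.

**Corollary 1.** The rate in Theorem 3 is strictly smaller than $K_1(2,\epsilon)$ when $e^\epsilon<2$, and strictly larger than $K_1(2,\epsilon)$ when $e^\epsilon\ge7$.

### 3.3 General Dimension

**Theorem 4.** If $e^\epsilon\le k+1$, or if (1) holds, then
$$\lim_{T\to\infty}K_T(k,\epsilon)/T=\min\{\ln k,\ h_{k^2}(\epsilon)\}.$$
Among Weyl mechanisms, this is the optimal rate for every $k$ and every $\epsilon>0$.

**Remark 2.** For $k\ge3$ and unrestricted encoders, our bounds leave a gap on a bounded interval of $\epsilon$. The converse uses pure DP and entangled inputs. We make no claim about approximate DP, or about privacy restricted to product inputs.

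## 4 Numerical Evaluation

The table evaluates the formulas in bits per sample. Its last row is the entropy of the one-qubit mechanism in Section 6.3, which is an upper bound on $K_1(2,\epsilon)$.

| $\epsilon$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Classical bits, any $T$ [1] | 0.956 | 0.840 | 0.527 | 0.275 | 0.058 |
| Qubits, $T\to\infty$ | 1 | 1 | 1 | 0.763 | 0.172 |
| One depolarized qubit | 1.885 | 1.612 | 0.961 | 0.483 | 0.097 |

At $\epsilon=5$, a qubit in a large database needs at least $75\%$ more key than an isolated qubit.

## 5 Strong Converse (Proof of Theorem 1)

Fix an $\epsilon$-DP keyed mechanism, and put
$$\sigma=(\mathrm{id}\otimes Q)(\Phi),\qquad\tau=I_R\otimes\sigma_B,\qquad d=m+1.$$
Eve does not hold $R$, so the state $\sigma$ on $RB$ need not be private. We show that $\sigma+d\tau$ does satisfy a privacy condition. The added term has exponentially large trace, but a short key yields a subspace on which it is negligible. On such a subspace we can bound the entropy one sample at a time.

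### 5.1 An Entropy Inequality for One Sample

**Definition 3.** Positive semidefinite operators $G_1,\dots,G_m$ on a space $Z$ are *bounded* if some $C$ satisfies $C\le G_x\le\lambda C$ for all $x$. They are *locally bounded* if $V^\dagger G_1V,\dots,V^\dagger G_mV$ are bounded for every linear map $V:\mathbb C^d\to Z$.

Taking $V$ of rank one shows that a locally bounded family satisfies $G_x\le\lambda G_y$ for all $x,y$.

**Lemma 1.** Let $G_1,\dots,G_m$ be locally bounded and nonzero. Then the state proportional to $\sum_x|x\rangle\langle x|\otimes G_x$ has $H(X|Z)\ge\underline h$.

We prove Lemma 1 in Appendix A.

### 5.2 Privacy of the Choi State

**Lemma 2.** Fix $i$ and let $W_x$ act on $R_i$. Then the operators $W_x(\sigma+d\tau)W_x^\dagger$ are locally bounded.

*Proof.* Let $(F_x)$ and $(F'_x)$ be POVMs on an auxiliary system $O=\mathbb C^d$, and set
$$\Omega=\sum_x(\lambda F'_x-F_x)\otimes W_x\sigma W_x^\dagger.$$
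For a pure state $\psi$ on $OR$, let $\rho=\sum_xW_x^\dagger\operatorname{Tr}_O[F_x\psi]W_x$, and define $\rho'$ in the same way from $(F'_x)$. Tracing out $R_i$ from either state gives $\operatorname{Tr}_{OR_i}\psi$. Hence their transposes are neighbors, and, as operators on $B$,
$$\langle\psi|\Omega|\psi\rangle=k^{-T}\big(\lambda Q(\rho'^{\top})-Q(\rho^\top)\big)\ge0.$$

For Haar-random $\psi$, the operator $\mathbb E[\psi\otimes\psi]$ is a positive multiple of the identity plus the swap. Therefore $\mathbb E[\psi\otimes\langle\psi|\Omega|\psi\rangle]$ is a positive multiple of $\Omega+I_{OR}\otimes\operatorname{Tr}_{OR}\Omega$. Since $\operatorname{Tr}_{OR}\Omega=(\lambda-1)d\sigma_B$, we obtain
$$\sum_x(\lambda F'_x-F_x)\otimes G_x\ge0,\qquad G_x:=W_x(\sigma+d\tau)W_x^\dagger.\tag{2}$$

Now fix $V:\mathbb C^d\to RB$, and let $X_x,Y_x\ge0$ be $d\times d$ matrices with $\sum_xX_x=\sum_xY_x=\omega$. Choose the POVMs so that $X_x=\omega^{1/2}F_x^\top\omega^{1/2}$ and $Y_x=\omega^{1/2}F_x'^{\top}\omega^{1/2}$. Evaluating (2) at the vector $\sum_j|j\rangle\otimes V\omega^{1/2}|j\rangle$ gives
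$$\sum_x\operatorname{Tr}X_xV^\dagger G_xV\le\lambda\sum_x\operatorname{Tr}Y_xV^\dagger G_xV.\tag{3}$$

Consider the tuples $(P_x,P'_x)_x$ of Hermitian matrices for which some $C'$ satisfies $P_x\le C'\le P'_x$ for all $x$. They form a convex cone, which is closed because $P_1\le C'\le P'_1$ bounds $C'$. Its dual cone consists of the tuples $(-X_x,Y_x)_x$ with $X_x,Y_x$ as above. By (3) and the bipolar theorem, $(V^\dagger G_xV,\lambda V^\dagger G_xV)_x$ lies in the cone. Take $C=C'/\lambda$. ∎

### 5.3 From One Sample to $T$ Samples

For $t>0$, define
$$p(t)=\max\{\operatorname{Tr}\Pi\sigma:\ \Pi\text{ a projection on }RB,\ \operatorname{Tr}_R\Pi\le I_B/t\}.$$
This function is nonincreasing and takes values in $[0,1]$.

**Lemma 3.** Let $a\in(0,1)$, $\eta>0$, and $t_*=e^{T\max\{0,\ \ln k-\underline h+\eta\}}$. There is $L=L(k,a,\eta)$ such that $p(Lt_*)\le a$.

*Proof.* We will choose $\gamma\in(0,1)$ depending only on $k,a,\eta$. Put
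$$J=\lceil1/\gamma\rceil,\qquad t_j=t_*\gamma^{-2j-1},\qquad L=\gamma^{-2J-1}.$$
Suppose that $p(t_J)>a$. Some $j\in\{1,\dots,J\}$ satisfies $p(t_{j-1})-p(t_j)\le\gamma$. Let $\Pi$ attain $p:=p(t_j)>a$, and let $\rho=\Pi\sigma\Pi/p$. We derive incompatible bounds on $H(R|B)_\rho$.

Fix $i$ and let $W_x$ act on $R_i$. Let $M$ be the spectral projection of
$$\bar\Pi=\frac1m\sum_xW_x\Pi W_x^\dagger$$
onto $(\gamma^2,\infty)$. Then $M$ commutes with every $W_x$. From $M\le\bar\Pi/\gamma^2$ we get $\operatorname{Tr}_RM\le I_B/t_{j-1}$, and so
$$\operatorname{Tr}M\sigma\le p+\gamma,\qquad\operatorname{Tr}M\tau\le1/t_{j-1}\le\gamma.$$
From $\Pi\le m\bar\Pi$ we get $\|(I-M)\Pi\|\le k\gamma$. Hence
$$\operatorname{Tr}(M-\Pi)^2\sigma=\operatorname{Tr}M\sigma-p+2\operatorname{Re}\operatorname{Tr}(I-M)\Pi\sigma\le(2k+1)\gamma.$$

Let $G=M(\sigma+d\tau)M$. Write $M\sigma M-\Pi\sigma\Pi=(M-\Pi)\sigma M+\Pi\sigma(M-\Pi)$ and apply the Cauchy–Schwarz inequality. This gives
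$$\|G-p\rho\|_1\le\delta:=2\sqrt{(2k+1)\gamma}+d\gamma.$$
For small $\gamma$, the state $\tilde\rho=G/\operatorname{Tr}G$ is therefore well defined, and $\|\tilde\rho-\rho\|_1\le2\delta/a$.

The family $W_xGW_x^\dagger$ is locally bounded, by Lemma 2 with $MV$ in place of $V$. Let $R_{-i}$ denote $R$ without $R_i$. The average of the states $W_x\tilde\rho W_x^\dagger$ is $(I/k)\otimes\tilde\rho_{R_{-i}B}$. Thus Lemma 1 reads
$$\ln k+H(R_i|R_{-i}B)_{\tilde\rho}\ge\underline h.\tag{4}$$

Conditional entropy is uniformly continuous in trace norm, with a modulus that does not depend on the conditioning system [21]. We may thus fix $\gamma=\gamma(k,a,\eta)$ so that replacing $\tilde\rho$ by $\rho$ in (4) costs at most $\eta$. This holds for every $i$. The chain rule and strong subadditivity give
$$H(R|B)_\rho\ge\sum_{i=1}^TH(R_i|R_{-i}B)_\rho\ge T(\underline h-\ln k-\eta)\ge-\ln t_*.$$

On the other hand, $\rho$ is supported on $\Pi$. Data processing under the measurement $\{\Pi,I-\Pi\}$ gives
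$$H(R|B)_\rho=-D(\rho\|I_R\otimes\rho_B)\le\ln\operatorname{Tr}\Pi(I_R\otimes\rho_B)\le-\ln t_j<-\ln t_*.$$
This is a contradiction. ∎

### 5.4 Bounding the Key

Take $a=\alpha/4$ and $c=a^2/L$. The hypothesis of Theorem 1 then says that $|\mathcal K|\le a^2k^T/(Lt_*)$.

Let $\sigma_u=(\mathrm{id}\otimes\mathcal E_u)(\Phi)$ and $N_u=(\mathrm{id}\otimes\mathcal D_u^*)(\Phi)$, where $\mathcal D_u^*$ is the adjoint of $\mathcal D_u$. Then
$$0\le N_u\le I,\qquad\operatorname{Tr}_RN_u=k^{-T}I_B,\qquad f_u=\operatorname{Tr}N_u\sigma_u.$$
Let $\Pi$ be the spectral projection of $\sum_{u\in\mathcal K}N_u$ onto $(a^2,\infty)$. It satisfies
$$\operatorname{Tr}_R\Pi\le\frac{|\mathcal K|}{a^2k^T}I_B\le\frac{I_B}{Lt_*}.$$

For $u\in\mathcal K$ we have $\|N_u^{1/2}(I-\Pi)\|\le a$, and therefore
$$\sqrt{f_u}=\|N_u^{1/2}\sigma_u^{1/2}\|_2\le\sqrt{\operatorname{Tr}\Pi\sigma_u}+a.$$
Squaring, averaging and applying Lemma 3, we get
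$$\sum_{u\in\mathcal K}q_uf_u\le\operatorname{Tr}\Pi\sigma+3a\le\alpha.$$

For the entropy bound, let $N=c\,e^{T\min\{\ln k,\underline h-\eta\}}$. At most $N$ key values have $q_u\ge1/N$. In an $\epsilon$-DP-Rec mechanism every $f_u$ equals $1$, so these values have total probability at most $\alpha$. Hence $H(U)\ge(1-\alpha)\ln N$. Divide by $T$, let $T\to\infty$, and then let $\alpha,\eta\to0$. ∎

## 6 The Key Rate (Proofs of Theorems 2–4 and Corollary 1)

### 6.1 Proof of Theorem 2

Let $(q_x)$ attain $h_m(\epsilon)$. Apply $W_x$ with probability $q_x$, independently to each sample, and let $Q_i$ be the resulting channel on $A_i$. For neighbors at position $i$,
$$Q_i(\rho)\le kq_{\max}\,I\otimes\operatorname{Tr}_{A_i}\rho\le\lambda kq_{\min}\,I\otimes\operatorname{Tr}_{A_i}\rho'\le\lambda Q_i(\rho').$$
The channels on the other samples preserve this inequality. The mechanism is therefore $\epsilon$-DP-Rec, with key entropy $Th_m(\epsilon)$.

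For the other bound, put $N=k^T$ and $\delta=(\lambda-1)/(\lambda+1)$. By [4, Theorem 1], some uniform mixture $Q$ of $O(N/\delta^2)$ unitary conjugations satisfies
$$(1-\delta)I/N\le Q(\rho)\le(1+\delta)I/N\quad\text{for all states }\rho.$$
This mechanism is $\epsilon$-DP-Rec. By [4, Theorem 2], the same conclusion holds with $O(N\ln^6N/\delta^2)$ tensor products of Weyl operators. ∎

### 6.2 Proofs of Theorem 3 and Theorem 4

*Theorem 3.* We first check that (1) holds for $m=4$ and $\lambda\ge12$. Concavity of the logarithm gives $\epsilon\le\lambda/12+3/2$. Hence, in the second inequality of (1), the right side minus the left side is at least
$$(\lambda+6)\Big(\frac{5\lambda^2}6-3\lambda-1\Big)-6\lambda\Big(\frac{\lambda^2}{12}+\frac\lambda2+1\Big)=\frac{\lambda^3}3-\lambda^2-25\lambda-6.$$
This equals $126$ at $\lambda=12$, and its ratio to $\lambda^3$ is increasing.

Next, $h_4^{\rm RR}(\ln12)\approx0.720$ and $h_4^{\rm RR}(\ln13)\approx0.689$, while $\ln2\approx0.693$. So $12<e^{\epsilon^*}<13$.

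An $\epsilon$-DP mechanism is also $\epsilon'$-DP for $\epsilon'=\max\{\epsilon,\ln12\}$. Theorem 1 at level $\epsilon'$ gives the lower bound
$$\min\{\ln2,h_4^{\rm RR}(\epsilon')\}=\min\{\ln2,h_4^{\rm RR}(\epsilon)\}.$$
Theorem 2 matches it, since $h_4\le h_4^{\rm RR}$.

If $\epsilon<\epsilon^*$, take $\eta=h_4^{\rm RR}(\epsilon')-\ln2>0$ in Theorem 1. Fidelity above $\alpha$ then requires more than $c2^T$ key values. Section 6.1 attains fidelity one with $O_\epsilon(2^T)$ values. ∎

*Theorem 4.* If $\lambda\le k+1$, then $\underline h\ge\ln(n/\lambda)\ge\ln k$. If (1) holds, then $\underline h\ge h_m(\epsilon)$. In both cases Theorems 1 and 2 match.

For an $\epsilon$-DP-Rec Weyl mechanism, the operators $\sigma$, $\tau$ and $N_u$ are diagonal in the Bell basis of $RB$. Conjugation by $W_x$ permutes the projections onto this basis. Repeat Section 5 with the maximum defining $p(t)$ restricted to diagonal projections. Every projection constructed there is then diagonal, and so is the family $W_xGW_x^\dagger$.

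Given a basis vector, the posterior distribution of $x$ has ratios at most $\lambda$, and hence entropy at least $h_m(\epsilon)$. So (4) holds with $h_m(\epsilon)$ in place of $\underline h$. Since (4) is the only use of Lemma 1, the converse follows. ∎

### 6.3 Proof of Corollary 1

For $T=1$, all states are neighbors. Fix $u$ in an $\epsilon$-DP-Rec mechanism. Let $\bar f$ be the Haar average of $\langle\psi|\mathcal D_uQ(\psi)|\psi\rangle$. Comparing each $\psi$ with its orthogonal state gives $\bar f\le\lambda(1-\bar f)$.

The entanglement fidelity of the qubit channel $\mathcal D_uQ$ is $(3\bar f-1)/2$, and it is at least $q_u$. Thus $q_u\le(2\lambda-1)/(2\lambda+2)$ for every $u$, so
$$K_1(2,\epsilon)\ge\ln\frac{2\lambda+2}{2\lambda-1}>\ln2\qquad\text{when }\lambda<2.$$

In the other direction, apply the Pauli operators with probabilities $(2\lambda-1,1,1,1)/(2\lambda+2)$. Every output has its spectrum in $[\frac1{\lambda+1},\frac\lambda{\lambda+1}]$, so this one-qubit mechanism is $\epsilon$-DP-Rec. Its key entropy is $h_4^{\rm RR}(\ln(2\lambda-1))$. For $\lambda\ge7$, this is smaller than both $\ln2$ and $h_4^{\rm RR}(\epsilon)$. ∎

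## References

1. A. M. Girgis, D. Data, K. Chaudhuri, C. Fragouli, S. Diggavi. Successive refinement of privacy. arXiv:2005.11651.
2. A. Ambainis, M. Mosca, A. Tapp, R. de Wolf. Private quantum channels. FOCS 2000.
3. P. Hayden, D. Leung, P. Shor, A. Winter. Randomizing quantum states: constructions and applications. *Commun. Math. Phys.* 250, 2004.
4. G. Aubrun. On almost randomizing channels with a short Kraus decomposition. arXiv:0805.2900.
5. I. Kerenidis, D. Nagaj. On the optimality of quantum encryption schemes. arXiv:quant-ph/0509169.
6. J. Bouda, M. Ziman. Optimality of private quantum channels. arXiv:0710.2004.
7. S. P. Desrosiers, F. Dupuis. Quantum entropic security and approximate quantum encryption. arXiv:0707.0691.
8. A. Kawachi, C. Portmann. On the power of quantum encryption keys. arXiv:0808.2869.
9. L. Zhou, M. Ying. Differential privacy in quantum computation. CSF 2017.
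10. S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
11. C. Hirche, C. Rouzé, D. Stilck França. Quantum differential privacy: an information theory perspective. arXiv:2202.10717.
12. G. De Palma, M. Marvian, D. Trevisan, S. Lloyd. The quantum Wasserstein distance of order 1. *IEEE Trans. Inf. Theory* 67, 2021.
13. S. Bhalerao, T. Nuradha, F. Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418.
14. C. Li, J. Guan, M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775.
15. P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338.
16. Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278.
17. P. Hayden, A. Winter. Weak decoupling duality and quantum identification. *IEEE Trans. Inf. Theory* 58, 2012.
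18. P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 1102, 2023.
19. C. Hirche, M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.* 405, 2024.
20. C. Bennett, D. DiVincenzo, J. Smolin, W. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A* 54, 1996.
21. R. Alicki, M. Fannes. Continuity of quantum conditional information. *J. Phys. A* 37, 2004.

## A Proof of Lemma 1

Adding the same positive multiple of $I$ to each $G_x$ preserves local boundedness. By continuity, we may assume that $G_x>0$. Scale the family so that $S=\frac1n\sum_xG_x$ has trace one. Then
$$H(X|Z)=\ln n-\frac1n\sum_xD(G_x\|S).$$

The inequalities $G_y\ge G_x/\lambda$ give $G_x\le\lambda S$. By operator monotonicity of the logarithm, $D(G_x\|S)\le\epsilon\operatorname{Tr}G_x$, so $H(X|Z)\ge\ln(n/\lambda)$. It remains to prove that (1) implies
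$$\sum_xD(G_x\|S)\le\lambda\epsilon.\tag{5}$$

We use the Kubo–Mori inner product on Hermitian operators,
$$\langle X,Y\rangle=\int_0^\infty\operatorname{Tr}\big[X(S+s)^{-1}Y(S+s)^{-1}\big]\,ds.$$
It satisfies $\langle S,Y\rangle=\operatorname{Tr}Y$, and $\langle X,Y\rangle\ge0$ whenever $X,Y\ge0$. Define
$$\Gamma_x=SG_x^{-1}S,\qquad\Delta=\sum_x\Gamma_x-\Big(m-1+\frac1\lambda\Big)S,$$
$$\kappa=\frac{(m-1)(m-2)(\lambda-1)}{\lambda(\lambda+2m-2)},\qquad\theta=\frac{\kappa\lambda^2}{(\lambda-1)^2}.$$
The next two lemmas are proved in Appendices B and C.

**Lemma 4.** If $\lambda>3$, then $\Delta\le\kappa(\lambda S-G_x)$ for every $x$.

**Lemma 5.** For every $x$, we have $\langle\Gamma_x,G_x\rangle\ge1$. Moreover, there is a probability measure $\nu_x$ with compact support in $(0,\lambda]$ such that
$$\int u\,d\nu_x=\operatorname{Tr}G_x,\qquad\int u^2\,d\nu_x=\langle G_x,G_x\rangle,$$
$$\int u\ln u\,d\nu_x=D(G_x\|S),\qquad\int u^{-1}\,d\nu_x\le\operatorname{Tr}\Gamma_x.$$

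**Step 1: a moment inequality.** Let
$$E_x=(G_x-S)G_x^{-1}(G_x-S)=(G_x-S)+(\Gamma_x-S).$$
Then $E_x\ge0$ and $\sum_xE_x=\frac{(\lambda-1)^2}\lambda S+\Delta$. By the first claim of Lemma 5,
$$\sum_x\langle\Gamma_x-S,\lambda S-G_x\rangle\le\lambda\sum_x\operatorname{Tr}\Gamma_x-m-m\lambda+n=\lambda\operatorname{Tr}\Delta.$$
Put $\Xi=\sum_x\langle G_x-S,\lambda S-G_x\rangle$. Lemma 4 now gives
$$0\le\sum_x\langle E_x,\kappa(\lambda S-G_x)-\Delta\rangle\le\kappa(\Xi+\lambda\operatorname{Tr}\Delta)-\frac{(\lambda-1)^2}\lambda\operatorname{Tr}\Delta-\langle\Delta,\Delta\rangle.$$
Dropping the last term and multiplying by $\lambda^2/(\lambda-1)^2$, we obtain
$$\theta\,\Xi-(1-\theta)\lambda\operatorname{Tr}\Delta\ge0.\tag{6}$$

The measure $\nu=\sum_x\nu_x$ has mass $m$ and first moment $n$. By Lemma 5,
$$\int(u-1)(\lambda-u)\,d\nu=\Xi,\qquad\int\frac{(u-1)(\lambda-u)}u\,d\nu\ge-\lambda\operatorname{Tr}\Delta.\tag{7}$$

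**Step 2: a scalar comparison.** Let
$$g(u)=\lambda\epsilon\,\frac{u-1}{\lambda-1}-u\ln u.$$
Then (5) says that $\int g\,d\nu\ge0$. Take second divided differences at $1,u,\lambda$ in the identity $u\ln u=\int_0^\infty\big(\frac u{1+s}-\frac u{u+s}\big)ds$. This gives
$$g(u)=(u-1)(\lambda-u)\,r(u),\qquad r(u)=\int_0^\infty\frac{s\,ds}{(1+s)(\lambda+s)(u+s)}.$$
In particular, $r$ is decreasing and $ur(u)$ is concave. Differentiating $g$ at its two roots gives
$$r(1)=\frac{\lambda\epsilon-\lambda+1}{(\lambda-1)^2},\qquad r(\lambda)=\frac{\lambda-1-\epsilon}{(\lambda-1)^2}.$$

The concave function $\phi(u)=ur(u)-r(1)(1-\theta+\theta u)$ vanishes at $u=1$. The second inequality of (1) is exactly $\phi(\lambda)\ge0$. Since $r(\lambda)\le r(1)$, it also forces $\theta\le1$.

By concavity, $\phi\le0$ on $(0,1]$ and $\phi\ge0$ on $[1,\lambda]$. Hence, on $(0,\lambda]$,
$$g(u)\ge r(1)(u-1)(\lambda-u)\Big(\theta+\frac{1-\theta}u\Big).$$
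Integrating against $\nu$ and using (7) and (6) proves (5). ∎

## B Proof of Lemma 4

We prove the inequality at an arbitrary vector $\xi$. Compress all the $G_y$ to the span of $\xi$ and the $m$ vectors $\xi_y=G_y^{-1}S\xi$. This span has dimension at most $d$. The equations $G_y\xi_y=S\xi$ remain valid after compression, so $\langle\xi|\Delta|\xi\rangle$ and $\langle\xi|\lambda S-G_x|\xi\rangle$ are unchanged.

We may therefore assume that $C\le G_y\le\lambda C$ for some $C>0$. The claimed inequality is preserved by congruence, so we may take $C=I$. Write
$$G_y=I+(\lambda-1)P_y,\qquad z=\sum_yP_y-I,\qquad\beta=\frac{\lambda-1}n.$$
Then $0\le P_y\le I$, $z\ge-I$, and $S=I+\beta z$. We bound both sides by functions of the single operator $z$.

As in the proof of the Kantorovich inequality, we use the chord bound $G_y^{-1}\le I-(1-1/\lambda)P_y$. Summing over $y$ and simplifying gives
$$\Delta\le\frac{(\lambda-1)\beta}\lambda\,z(1+\beta z)(m-2-z).\tag{8}$$

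For the other side, put
$$j=m-1,\qquad w=\frac1j+\frac mn,\qquad b=\frac1j+\frac1n.$$
Then $0<w<1$, because $\lambda>3$ and $m\ge4$. Also $\kappa b=(m-2)\beta/\lambda$.

We have $P_x\le I$ and $P_x\le I+z$. Invert these inequalities, average them with weights $w$ and $1-w$, and invert again. This gives $P_x\le(1+z)/(1+wz)$, with the singular case following by continuity. Hence
$$\lambda S-G_x=(\lambda-1)\Big(1+\frac{\lambda z}n-P_x\Big)\ge(\lambda-1)\Big(bz+\frac{w(1-w)z^2}{1+wz}\Big).\tag{9}$$

When (8) is subtracted from $\kappa$ times (9), the terms linear in $z$ cancel. It therefore suffices to show, for real $z\ge-1$, that
$$(1+wz)\big((m-2)\beta-1-\beta z\big)\le\frac{(m-2)w(1-w)}b.$$
Using $j(1-w)=j\beta-1$, the maximum of the left side over all real $z$ is $(1-w)^2(\beta+jw)^2/(4w\beta)$. So it is enough that
$$jb\cdot j(1-w)\cdot(\beta+jw)^2\le4(j-1)\beta\,(jw)^2.\tag{10}$$

With $v=m/n=1-\beta\in(0,1)$, we have
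$$jb\le(1+v/2)^2,\quad j(1-w)\le(j-1)\beta,\quad\beta+jw=2+(j-1)v,\quad jw=1+jv.$$
Thus (10) follows from $(1+v/2)\big(1+(j-1)v/2\big)\le1+jv$. ∎

## C Proof of Lemma 5

We drop the index $x$. Let $S^{-1/2}GS^{-1/2}=\sum_au_aP_a$ be a spectral decomposition, and put $S_a=S^{1/2}P_aS^{1/2}$. Then
$$S=\sum_aS_a,\qquad G=\sum_au_aS_a,\qquad\Gamma=\sum_au_a^{-1}S_a.$$
The numbers $\langle S_a,S_b\rangle$ are nonnegative, symmetric in $a,b$, and sum to one. Therefore
$$\langle\Gamma,G\rangle=\sum_{a,b}\frac12\Big(\frac{u_a}{u_b}+\frac{u_b}{u_a}\Big)\langle S_a,S_b\rangle\ge1.$$

The function $v\mapsto\operatorname{Tr}(G-vS)_+$ is convex. It equals $\operatorname{Tr}G-v$ for $v\le\min_au_a$, and vanishes for $v\ge\lambda$. Its distributional second derivative is thus a probability measure $\nu$ on $[\min_au_a,\lambda]$, with mean $\operatorname{Tr}G$, and
$$\operatorname{Tr}(G-vS)_+=\int(u-v)_+\,d\nu,\qquad\operatorname{Tr}(vS-G)_+=\int(v-u)_+\,d\nu.$$

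Frenkel's formula [18] states, after a change of variables, that all positive definite $G,S$ satisfy
$$D(G\|S)=\operatorname{Tr}(G-S)+\int_0^1\operatorname{Tr}(vS-G)_+\frac{dv}v+\int_1^\infty\operatorname{Tr}(G-vS)_+\frac{dv}v.$$
Substituting the expressions above gives $D(G\|S)=\int u\ln u\,d\nu$.

For $0<\zeta\le1$, the measure associated with $S+\zeta(G-S)$ is the image of $\nu$ under $u\mapsto1+\zeta(u-1)$. Apply the last identity to this operator, and compare with the expansion
$$D(S+\zeta(G-S)\|S)=\zeta\operatorname{Tr}(G-S)+\tfrac12\zeta^2\langle G-S,G-S\rangle+O(\zeta^3).$$
This yields $\int(u-1)^2d\nu=\langle G-S,G-S\rangle$, and so $\int u^2d\nu=\langle G,G\rangle$.

Finally, $G-vS\le\sum_a(u_a-v)_+S_a$ implies
$$\int(u-v)_+\,d\nu\le\sum_a(u_a-v)_+\operatorname{Tr}S_a\quad\text{for all }v.$$
The distribution with mass $\operatorname{Tr}S_a$ at $u_a$ has the same mean as $\nu$, so it dominates $\nu$ in the convex order. Applying this to the convex function $1/u$ gives $\int u^{-1}d\nu\le\operatorname{Tr}\Gamma$. ∎
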